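# Learning Sign-Constrained Support Vector Machines at a Quartic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sign constraints tell a linear support vector machine in which direction each feature should act. Tajima et al. learn this classifier with a deterministic Frank-Wolfe algorithm that reaches dual error $\epsilon$ after $O(\kappa)$ iterations of cost $O(nd)$, where $\kappa=R^2/(\lambda\epsilon)$. Acceleration lowers the exponent of $\kappa$ to $1/2$, and methods based on ball oracles or matrix-vector queries correspond to the exponent $1/3$. In this paper, we lower it to $1/4$. We develop a deterministic algorithm that reaches duality gap $\epsilon$ after $\tilde O(1+\kappa^{1/4})$ iterations. With fast matrix multiplication, the amortized cost of an iteration is still $O(nd)$, for all $n$ and $d$. A second implementation has parallel depth $\tilde O(1+\kappa^{1/4})$ and polynomial work. The algorithm smooths the optimality conditions at two scales, using the fine scale to locate the solution and the coarse scale to damp the motion toward it.

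## 1 Introduction

The linear support vector machine (SVM) fits a weight vector $w\in\mathbb R^d$ to $n$ labeled examples. In applications such as water quality prediction and protein classification, the direction in which a feature influences the label is often known before any data are seen. This knowledge can be imposed by constraining the signs of the weights.

Tajima, Henmi, Tsuchida, Zara and Kato [1] studied the resulting optimization problem. Let $R$ bound the norms of the examples, let $\lambda$ be the regularization constant, and put
$$\kappa:=\frac{R^2}{\lambda\epsilon}.$$
Their main theorem states that a Frank-Wolfe algorithm attains dual error $\epsilon$ after $2\kappa-2$ iterations of cost $O(nd)$. The algorithm is deterministic, its iteration bound is free of $n$ and $d$, and it can be stopped by inspecting the duality gap.

In this paper, we ask how far the exponent of $\kappa$ can be reduced while keeping these properties, up to logarithmic factors. We show that duality gap $\epsilon$ can be reached deterministically with
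$$\tilde O\big(nd\,(1+\kappa^{1/4})\big)$$
arithmetic operations. Here $\tilde O$ hides powers of $L:=\log(2+n+d+\kappa+1/\epsilon)$. In terms of the number $t$ of iterations, the error bound thus improves from order $1/t$ to nearly $1/t^4$. The same method solves the problem with $\tilde O(1+\kappa^{1/4})$ linear systems, and hence in that parallel depth. To our knowledge, both bounds are new even without sign constraints, and the second is new even among randomized algorithms.

The rest of the paper proceeds as follows. Section 2 compares the result with earlier ones, and Section 3 states the learning problem. Section 4 turns the primal and dual problems into one smooth equation. Section 5 presents the algorithm and the main theorem, and Section 6 concludes. All proofs are collected in Section 7.

## 2 Related Work

Sign-constrained versions of Pegasos and of stochastic dual coordinate ascent were introduced in [2]. Nesterov's smoothing technique [3] accommodates sign constraints and needs $O(\sqrt\kappa)$ deterministic iterations of cost $O(nd)$.

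Two lines of work go below the square root. They are usually stated for a solution of norm at most $B$, and the standard choice $\lambda=\epsilon/B^2$ gives $\kappa=(RB/\epsilon)^2$. Ball oracle acceleration [4] uses $\tilde O((RB/\epsilon)^{2/3})=\tilde O(\kappa^{1/3})$ linear systems after logistic smoothing of the loss. Karmarkar, O'Carroll and Sidford obtain the same exponent for deterministic matrix-vector queries, first for Euclidean composite games [5] and then for the hard-margin SVM [6]. They study efficient parallel implementations in [7]. For the hard-margin problem, this query exponent is optimal [8]. These are the closest results to ours. Our theorem concerns the soft-margin problem, and our algorithm multiplies blocks of the data matrix, so it lies outside that query model.

Other bounds depend polynomially on the dimensions in a different way. Accelerated stochastic methods [9, 10] take $\tilde O(nd+d\sqrt{n\kappa})$ operations. This is less than our bound when $n\gg\sqrt\kappa$, and we do not claim to improve randomized sequential running time. Interior point methods use a number of linear systems that grows with the dimension, namely as the square root of the rank for linear programs [11].

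Several ingredients below are borrowed. Smoothing complementarity conditions by integrating a density is due to Chen and Mangasarian [12], and a potential with our inverse-square curvature also appears in the linear programming solver [13]. Our damping term is related to Hessian-driven damping [14, 15]. Searching for a step that is either long or moves far is an idea of [16, 4], and [5] combines it with an explicit predictor that is entrywise close to the implicit step. Our low-rank approximation is a variant of Frequent Directions [17], and the lazy inverse updates follow [18, 19]. The new ingredient is the use of two smoothing scales, together with the energy inequality of Lemma 6.

## 3 Sign-Constrained SVM

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, be the examples. Let $X\in\mathbb R^{d\times n}$ have columns $y_ix_i$ and rows $f_h^\top$. After negating features if necessary, the feasible region is $\mathcal S:=\{w\mid w_h\ge0\text{ for all }h\in\mathcal I_+\}$ for some $\mathcal I_+\subseteq[d]$. The learning problem is
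$$\min_{w\in\mathcal S}\ P(w):=\frac\lambda2\|w\|_2^2+\frac1n\sum_{i=1}^n\max\big(0,\,1-y_i x_i^\top w\big).$$
We assume only that $\frac1n\sum_i\|x_i\|_2^2\le R^2$ with $R>0$, which is weaker than the assumption $\max_i\|x_i\|_2\le R$ of [1].

Cost is the number of real arithmetic operations, including comparisons and square roots. We use the following known facts. For real $k\times k$ matrices, each of these tasks takes $O(k^{2.38}\log k)$, hence $O(k^{5/2})$, deterministic operations:

- multiplying two matrices [20];
- inverting a nonsingular matrix [21];
- given a symmetric $A$, finding an orthogonal $O$ such that $OAO^\top$ is tridiagonal [22] (see also [23]).

## 4 Dual Problem and Smoothing

Let $\Pi_{\mathcal S}$ be the Euclidean projection onto $\mathcal S$. The dual problem of [1] is
$$\max_{\alpha\in[0,1]^n}\ D(\alpha):=\frac1n\sum_{i=1}^n\alpha_i-\frac\lambda2\Big\|\Pi_{\mathcal S}\Big(\frac{X\alpha}{\lambda n}\Big)\Big\|_2^2 .$$
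For feasible $w$ and $\alpha$, the gap $P(w)-D(\alpha)$ bounds both $P(w)-P(w_\star)$ and $D(\alpha_\star)-D(\alpha)$, where $w_\star$ and $\alpha_\star$ are optimal.

We treat examples and features alike. Let $N:=n+d$ and assign the masses
$$m_i:=\frac1{4n}+\frac{\|x_i\|_2^2}{4nR^2},\qquad m_{n+h}:=\frac1{4d}+\frac{\|f_h\|_2^2}{4nR^2}.$$
Then $m_j\ge1/(4N)$ and $\sum_jm_j\le1$. **On $\mathbb R^N$, inner products, norms and adjoints always refer to $\langle z,z'\rangle:=\sum_jm_jz_jz_j'$.** The only exception is the usual maximum norm $\|z\|_\infty$, which satisfies $\|z\|\le\|z\|_\infty$.

Fix a smoothing level $\mu>0$ and put $c_h:=\sqrt{\mu m_{n+h}/\lambda}$. A vector $z\in\mathbb R^N$ encodes the pair
$$\alpha[z]_i:=z_i/2,\qquad w[z]_h:=c_hz_{n+h}.$$
Define a linear map $M$ and a vector $b^\circ$ by
$$(Mz)_i:=-\frac{(X^\top w[z])_i}{2\mu nm_i},\quad (Mz)_{n+h}:=\frac{(X\alpha[z])_h}{\lambda nc_h},\quad b^\circ_i:=\frac1{2\mu nm_i},\quad b^\circ_{n+h}:=-1.$$
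The vector $\tilde s:=b^\circ+Mz$ then lists the rescaled margins and unprojected weights:
$$1-(X^\top w[z])_i=2\mu nm_i\tilde s_i,\qquad \frac{(X\alpha[z])_h}{\lambda n}=c_h(1+\tilde s_{n+h}).\tag{1}$$

Let $C_j:=\{0\}$ for an example, $C_j:=[0,\infty)$ for a constrained feature, and $C_j:=\mathbb R$ for a free feature. Define
$$g_j(u):=\int_0^u\frac{dv}{(1+\operatorname{dist}(v,C_j))^2}.$$
For an example, $g_j(u)=u/(1+|u|)$. For a feature, $1+g_j(u)=1+u$, except that $1+g_j(u)=1/(1-u)$ if the feature is constrained and $u<0$. Write $g(s):=(g_j(s_j))_j$. The vector $z=\mathbf 1+g(s)$ encodes a feasible pair for every $s$. With $b:=b^\circ+M\mathbf 1$, our smoothed optimality condition is
$$s=b+Mg(s).\tag{2}$$

**Lemma 1.** *The map $M$ is skew-adjoint and satisfies*
$$\|Mz\|_\infty\le\frac{2R}{\sqrt{\lambda\mu}}\|z\|.$$
*Equation (2) has a unique solution $s^\star$, and $\|g(s^\star)\|\le\|b\|$.*

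See Subsection 7.2 for the proof. From now on we put
$$T:=\max(1,\,2\kappa^{1/4})$$
and use only levels $\mu\ge\epsilon/4$. For these levels,
$$\|Mz\|_\infty\le T^2\|z\|.\tag{3}$$

**Lemma 2.** *If $\|s-s^\star\|_\infty\le1/(100T^2)$ and $z=\mathbf 1+g(s)$, then $P(w[z])-D(\alpha[z])\le4\mu$.*

See Subsection 7.3 for the proof.

## 5 Two-Scale Algorithm

We introduce a second smoothing, coarser than $g$ by the factor $\sqrt T$:
$$W_j(u):=\sqrt T+\operatorname{dist}(u,C_j),\qquad q_j(u):=\int_0^u\frac{dv}{W_j(v)^2}.$$
Like $g$, the maps $W$ and $q$ act entrywise. Their definitions give
$$q_j'\le g_j'\le Tq_j',\qquad q_j'\le1/T.\tag{4}$$
At a point $s$ with residual $\rho:=b+Mg(s)-s$, the algorithm moves by a vector $\delta$ that solves
$$\delta=\tau\rho+M\big(q(s+\delta)-q(s)\big),\qquad 0<\tau\le\frac1{4T}.\tag{5}$$

The exponent $1/4$ can be anticipated from this equation. By (4), a step size of order $1/T$ is stable, so about $T$ steps should halve the error. The energy inequality below shows that $q(s+\delta)-q(s)$ typically has norm $O(T^{-3/2})$. By (3), the implicit term in (5) then shifts every coordinate by $O(\sqrt T)$, which is the scale on which $q$ is nearly linear. Hence (5) is essentially a linear system.

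Algorithm 1 applies this step at a decreasing sequence of levels. It uses the constants $\theta:=6/5$, $\eta:=1/50$ and $c:=\eta^4/15$, and the step count
$$t_{\max}:=\big\lceil (T/c)\log(4\cdot10^4\,T^9)\big\rceil=O(TL).$$

> **Algorithm 1.** Two-scale algorithm. The objects $M$ and $b$ always refer to the current $\mu$.
>
> 1. Let $\mu$ be the least number of the form $(\epsilon/4)\theta^{2a}$, $a=0,1,\dots$, with $\mu\ge16R^2/\lambda$. Set $s:=b$.
> 2. Initialize the preconditioner (Subsection 5.3).
> 3. Repeat $t_{\max}$ times: find $\tau$ and $\delta$ (Subsections 5.1 and 5.2), set $s:=s+\delta$, and update the preconditioner.
> 4. Set $s:=b+Mg(s)$.
> 5. If $\mu=\epsilon/4$, return $(w[z],\alpha[z])$ with $z:=\mathbf 1+g(s)$.
> 6. Set $\mu:=\mu/\theta^2$, $\ s_i:=\theta^2s_i$ for $i\in[n]$, and $s_{n+h}:=\theta(1+s_{n+h})-1$ for $h\in[d]$. Go to line 2.

We call one pass through lines 2–4 a *stage*. In the next two subsections, $s$ is fixed and $W_j$ abbreviates $W_j(s_j)$. We assume there that $\|s\|_\infty\le e^{O(L)}$, which is verified for all iterates in Subsection 7.9. All implied constants are absolute.

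### 5.1 Direction Finding Step

We first set aside the coordinates that may move far. Let $\bar\tau$ be the largest $\tau\in(0,1/(4T)]$ such that the set $\{j\mid\tau|\rho_j|>\eta W_j\}$ has mass at most $\eta^2/T^2$. Let $J$ be this set for $\tau=\bar\tau$. Both are found by sorting. Define
$$Q_j(u):=\int_0^u q_j'(s_j+[v]_j)\,dv,$$
where $[v]_j:=v$ for $j\in J$, and $[v]_j$ is $v$ clipped to $[-2\eta W_j,2\eta W_j]$ for $j\notin J$. In place of (5), we solve
$$\delta=\tau\rho+MQ(\delta).\tag{6}$$

A *preconditioner* at $s$ is a matrix $G:=(I-\tilde M\Gamma)^{-1}$, where $\tilde M$ is skew-adjoint, $\Gamma$ is diagonal, and
$$\|M-\tilde M\|\le\eta T,\qquad \Gamma_{jj}\le1/T,\qquad e^{-2\eta}\le\Gamma_{jj}W_j^2\le e^{2\eta}.\tag{7}$$
By an *iteration* we mean one evaluation of the map
$$\Phi_\tau(\delta):=\delta+G\big(\tau\rho+MQ(\delta)-\delta\big).$$

**Lemma 3.** *Under (7), $G$ exists, and (6) has a unique solution $\delta(\tau)$ for each $\tau\in[0,\bar\tau]$. The map $\tau\mapsto\delta(\tau)$ is $e^{O(L)}$-Lipschitz, and $\delta(0)=0$. Starting from zero, $O(L+\log(1/\xi))$ iterations approximate $\delta(\tau)$ within $\xi\in(0,1)$ in the maximum norm.*

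See Subsection 7.4 for the proof.

**Time Complexity of Direction Finding Step:** One iteration consists of the following operations.

| Operation | Cost |
|---|---|
| Evaluate $Q(\delta)$, which is piecewise rational | $O(n+d)$ |
| Multiply by $M$ | $O(nd)$ |
| Multiply by $G$ (Lemma 5) | $O(nd)$ |

### 5.2 Line Search Step

The step size must be small enough for (6) to coincide with (5), and large enough to make progress. Put
$$r:=\frac{\eta}{2T^{3/2}},\qquad \nu(\tau):=\|Q(\delta(\tau))\|.$$
We evaluate $\nu$ within $r/8$ by Lemma 3. If the computed value at $\bar\tau$ is at most $3r/4$, we take $\tau:=\bar\tau$. Otherwise we bisect $[0,\bar\tau]$, keeping the computed value at most $3r/4$ at the left endpoint and above $3r/4$ at the right endpoint. After $O(L)$ bisections, $\nu$ varies by at most $r/8$ on the interval, and we take its left endpoint as $\tau$.

**Lemma 4.** *The selected $\tau$ and $\delta=\delta(\tau)$ satisfy (5). Moreover, either $\tau=1/(4T)$ or*
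$$\langle\delta,\,q(s+\delta)-q(s)\rangle\ge\frac{\eta^4}{5T^2}.$$

See Subsection 7.5 for the proof. Line 3 of Algorithm 1 uses an approximation of $\delta(\tau)$ within $e^{-CL}$, for a sufficiently large absolute constant $C$.

**Time Complexity of Line Search Step:** The search tries $O(L)$ step sizes, each requiring $O(L)$ iterations. Including the sorting, one step costs $O(ndL^2)$.

### 5.3 Preconditioning Step

The choice $\tilde M=M$, $\Gamma_{jj}=W_j^{-2}$ satisfies (7), but it requires a new matrix inverse at every step. To keep the cost linear, we take $\tilde M$ of rank $O(T^2L)$ and refresh the entries of $\Gamma$ lazily.

**Lemma 5.** *Let $s^{(0)},\dots,s^{(t_{\max})}$ be revealed one at a time, and suppose that*
$$\sum_{t=1}^{t_{\max}}\big\|\log W(s^{(t)})-\log W(s^{(t-1)})\big\|^2\le\frac3T.\tag{8}$$
*Then a preconditioner at the current point can be maintained deterministically, so that each multiplication by $G$ costs $O(nd)$. The initialization and all updates together cost $O(ndTL^3)$.*

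See Subsection 7.6 for the proof. Fast matrix multiplication is used only in this lemma.

### 5.4 Convergence Analysis

Write $g^\star:=g(s^\star)$. We measure the error in two ways:
$$V(s):=\langle s-s^\star,\,g(s)-g^\star\rangle,\qquad E(s):=\sum_jm_j\int_{s_j^\star}^{s_j}\Big(g_j(u)-g_j^\star+(u-s_j^\star)\,q_j'(u)\Big)du .$$
Replacing $q_j'$ by $g_j'$ in the energy $E$ gives $V$. Both summands of the integrand have the sign of $u-s_j^\star$, so (4) yields
$$0\le E\le V\le TE.\tag{9}$$
The next lemma shows that a step contracts the energy, and that the energy also pays for the movement.

**Lemma 6.** *If $\tau$ and $\delta$ satisfy (5), then*
$$E(s+\delta)\le(1-\tau)E(s)-2T\,\langle\delta,\,q(s+\delta)-q(s)\rangle .$$

**Lemma 7.** *The first stage starts with $V(s)\le2$. If a stage ends with $\|s-s^\star\|_\infty\le1/(100T^2)$, then the next stage starts with $V(s)\le2$.*

See Subsections 7.7 and 7.8 for the proofs. We can now state the main theorem.

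**Theorem 1.** *Suppose that $\frac1n\sum_i\|x_i\|_2^2\le R^2$, and let $\lambda,\epsilon>0$. Algorithm 1 is deterministic and returns $w\in\mathcal S$ and $\alpha\in[0,1]^n$ with $P(w)-D(\alpha)\le\epsilon$. In particular, $D(\alpha_\star)-D(\alpha)\le\epsilon$ and $P(w)-P(w_\star)\le\epsilon$.*

*(a) The algorithm performs*
$$O\bigg(\Big(1+\Big(\frac{R^2}{\lambda\epsilon}\Big)^{1/4}\Big)L^4\bigg)$$
*iterations of cost $O(nd)$. Its total cost, including all preprocessing and updates, is $O(nd\,(1+\kappa^{1/4})L^4)$.*

*(b) With the choice $\tilde M=M$, $\Gamma_{jj}=W_j^{-2}$, it inverts $O((1+\kappa^{1/4})L^2)$ matrices and runs in parallel arithmetic depth $\tilde O(1+\kappa^{1/4})$, with work $\operatorname{poly}(n,d)\cdot\tilde O(1+\kappa^{1/4})$.*

See Subsection 7.9 for the proof. Every iterate encodes a feasible pair, so the duality gap remains available as an early stopping rule.

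## 6 Conclusion

We have shown that the sign-constrained SVM can be learned deterministically in $\tilde O(1+\kappa^{1/4})$ iterations of amortized cost $O(nd)$, compared with $O(\kappa)$ iterations in [1]. The result is asymptotic. The constants are large, the sequential bound relies on fast matrix multiplication, and we report no experiments. It remains open whether the exponent $1/4$ can be lowered, and whether it can be attained deterministically with classical matrix multiplication.

## 7 Derivations and Proofs

### 7.1 Derivation of Three Scalar Inequalities

Let $\phi$ be $g_j$ or $q_j$. Then $\phi'=\omega^{-2}$, where $\omega(u)=\omega_0+\operatorname{dist}(u,C_j)$ is $1$-Lipschitz and $\omega_0$ is $1$ or $\sqrt T$, respectively. For real $u,u'$, put $\Delta:=(u'-u)(\phi(u')-\phi(u))$ and $a:=|u'-u|/\omega(u)$. Then
$$\Delta\ge\frac{a^2}{1+a}\ge a-1,\tag{10}$$
$$\Delta\ge\omega_0^2\,\big(\phi(u')-\phi(u)\big)^2,\tag{11}$$
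$$\Delta\ge\big(\log\omega(u')-\log\omega(u)\big)^2.\tag{12}$$
For (10), integrate $\phi'(v)\ge(\omega(u)+|v-u|)^{-2}$. Inequality (11) follows from $0<\phi'\le\omega_0^{-2}$. For (12), use $|\log\omega(u')-\log\omega(u)|\le|\int_u^{u'}dv/\omega(v)|$ and the Cauchy–Schwarz inequality.

In particular, (11) gives $\|g(s)-g^\star\|^2\le V(s)$.

### 7.2 Proof for Lemma 1

Write $w=w[z]$ and $\alpha=\alpha[z]$. Since $m_{n+h}=\lambda c_h^2/\mu$,
$$\langle z,Mz\rangle=-\frac{\alpha^\top X^\top w}{\mu n}+\frac{w^\top X\alpha}{\mu n}=0 .$$
Thus $M$ is skew-adjoint. The definitions of the masses give
$$\|w\|_2\le\sqrt{\frac\mu\lambda}\,\|z\|,\quad \|\alpha\|_2\le\sqrt n\,\|z\|,\quad nm_i\ge\frac{\|x_i\|_2}{2R},\quad c_h\ge\sqrt{\frac\mu\lambda}\,\frac{\|f_h\|_2}{2\sqrt nR}.$$
By Cauchy–Schwarz, $|(Mz)_i|\le R\|z\|/\sqrt{\lambda\mu}$ and $|(Mz)_{n+h}|\le2R\|z\|/\sqrt{\lambda\mu}$.

Suppose that $z=\vartheta g(s)$ with $s=b+Mz$ and $\vartheta\in[0,1]$. Skew-adjointness and (11) give
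$$\langle b,z\rangle=\langle s,z\rangle\ge\vartheta\|g(s)\|^2\ge\|z\|^2,$$
so $\|z\|\le\|b\|$. Schaefer's fixed point theorem now provides a solution of $z=g(b+Mz)$. Then $s^\star:=b+Mz$ solves (2), and $\|g(s^\star)\|\le\|b\|$. Any two solutions $s,s'$ satisfy $\langle s-s',g(s)-g(s')\rangle=0$. They coincide because each $g_j$ is strictly increasing. ∎

### 7.3 Proof for Lemma 2

Let $\tilde s:=b^\circ+Mz=b+Mg(s)$. By (2) and (3),
$$\|\tilde s-s\|_\infty\le(T^2+1)\|s-s^\star\|_\infty\le1.$$
Put $w=w[z]$, $\alpha=\alpha[z]$ and $v:=X\alpha/(\lambda n)$. We have
$$\frac1n\sum_i\alpha_i=\frac1n\sum_i\alpha_i\big(1-(X^\top w)_i\big)+\lambda w^\top v.$$
Together with (1), this gives $P(w)-D(\alpha)=\mu\sum_jm_j\gamma_j(\tilde s_j)$, where
$$\gamma_i(u):=2\max(0,u)-z_iu,\qquad \gamma_{n+h}(u):=\tfrac12z_{n+h}^2+\tfrac12\pi_h(1+u)^2-z_{n+h}(1+u).$$
Here $\pi_h$ is the positive part if $h\in\mathcal I_+$, and the identity otherwise.

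We claim that $\gamma_j(u)\le1$ at $u=s_j$. There are four cases.

- For an example, the value is $|u|/(1+|u|)$.
- For a free feature, or a constrained one with $u\ge0$, it is zero.
- For a constrained feature with $-1\le u<0$, it is $\frac12(z_j-1-u)^2\le\frac12$.
- For a constrained feature with $u<-1$, it is $\frac12z_j^2+1-2z_j\le1$, since $z_j=1/(1-u)\in(0,\frac12)$.

For an example, $\gamma_j$ is $2$-Lipschitz. For a feature, $|\gamma_j'(s_j)|\le1$ and $\gamma_j'$ is $1$-Lipschitz. Since $|\tilde s_j-s_j|\le1$, we get $\gamma_j(\tilde s_j)\le4$ in all cases. The total mass is at most one, so the lemma follows. ∎

### 7.4 Proof for Lemma 3

For any skew-adjoint $A$, the matrix $I-A$ is invertible and
$$\|(I-A)^{-1}\|\le1,\qquad\|(I-A)^{-1}A\|\le1.\tag{13}$$
Taking $A=\Gamma^{1/2}\tilde M\Gamma^{1/2}$ shows that $G$ exists and that $\|\Gamma^{1/2}G\rho\|\le\|\Gamma^{1/2}\rho\|$.

Let $H$ be diagonal, with $H_{jj}=1/T$ on $J$ and $H_{jj}=\Gamma_{jj}$ elsewhere. We show that $\Phi_\tau$ is a contraction in the norm $\|e\|_H:=\|H^{1/2}e\|$.

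Take any $\delta,\delta'$, and put $e:=\delta-\delta'$ and $e':=\Phi_\tau(\delta)-\Phi_\tau(\delta')$. Write $Q(\delta)-Q(\delta')=\Gamma'e$, where $\Gamma'$ is the diagonal matrix of mean slopes. On $J$, both $\Gamma_{jj}$ and $\Gamma'_{jj}$ lie in $[0,H_{jj}]$. Off $J$, the clipping and (7) give
$$\frac{\Gamma'_{jj}}{\Gamma_{jj}}\in\Big[\frac{e^{-2\eta}}{(1+2\eta)^2},\ \frac{e^{2\eta}}{(1-2\eta)^2}\Big]\subset\Big[\frac67,\ \frac87\Big].$$
The definition of $\Phi_\tau$ gives $(I-\tilde M\Gamma)e'=(M\Gamma'-\tilde M\Gamma)e$. Equivalently,
$$(I-\tilde MH)e'=\tilde M(\Gamma-H)e'+\tilde M(\Gamma'-\Gamma)e+(M-\tilde M)\Gamma'e .\tag{14}$$

Let $A:=H^{1/2}\tilde MH^{1/2}$, and let $I_J$ be the coordinate projection onto $J$. Since $J$ has mass at most $\eta^2/T^2$, inequality (3) gives $\|I_JM\|\le\eta T$. As $H_{jj}\le1/T$ for all $j$, it follows that
$$\|AI_J\|=\|I_JA\|\le2\eta,\qquad\|H^{1/2}(M-\tilde M)H^{1/2}\|\le\eta.$$
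Multiply (14) by $(I-A)^{-1}H^{1/2}$. The first term on the right involves only coordinates in $J$, because $\Gamma-H$ vanishes elsewhere. Split the second term into its parts on and off $J$. By (13),
$$\|e'\|_H\le2\eta\|e'\|_H+\Big(2\eta+\frac17\Big)\|e\|_H+\frac{8\eta}7\|e\|_H .$$
With $\eta=1/50$, this yields $\|e'\|_H\le\frac12\|e\|_H$.

Hence $\Phi_\tau$ has a unique fixed point $\delta(\tau)$, which is the unique solution of (6). Since $Q(0)=0$, we have $\delta(0)=0$. Since $\Phi_\tau-\Phi_{\tau'}=(\tau-\tau')G\rho$, we also have
$$\|\delta(\tau)-\delta(\tau')\|_H\le2|\tau-\tau'|\,\|G\rho\|_H.$$
Finally, $\|b\|_\infty\le8/\epsilon+1+T^2$ and $\|s\|_\infty\le e^{O(L)}$. So $\|\rho\|_\infty$, $\Gamma_{jj}^{-1}$ and $m_j^{-1}$ are all at most $e^{O(L)}$. All the norms above are therefore equivalent up to factors $e^{O(L)}$, and $\|G\rho\|_H\le e^{O(L)}$. The Lipschitz bound and the iteration count follow. ∎

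### 7.5 Proof for Lemma 4

The selected step has $\nu(\tau)\le7r/8$. If bisection was used, it also has
$$\nu(\tau)\ge\frac{3r}4-\frac r8-\frac r8=\frac r2.$$
In either case $\tau>0$. By (3) and (6),
$$|\delta_j-\tau\rho_j|\le T^2r=\frac{\eta\sqrt T}2\le\frac{\eta W_j}2\qquad\text{for all }j.\tag{15}$$
For $j\notin J$, this gives $|\delta_j|\le\frac32\eta W_j$, so the clipping is inactive. Therefore $Q(\delta)=q(s+\delta)-q(s)$, and (5) holds.

Suppose that $\tau<1/(4T)$. If bisection was used, then (11) gives
$$\langle\delta,Q(\delta)\rangle\ge T\nu(\tau)^2\ge\frac{\eta^2}{16T^2}\ge\frac{\eta^4}{5T^2}.$$
Otherwise $\tau=\bar\tau<1/(4T)$. By maximality of $\bar\tau$, the set $\{j\mid\bar\tau|\rho_j|\ge\eta W_j\}$ has mass greater than $\eta^2/T^2$. On this set, (15) gives $|\delta_j|\ge\eta W_j/2$, and then (10) gives $\delta_jQ_j(\delta_j)\ge\eta^2/5$. All other coordinates contribute nonnegative terms, so the bound follows. ∎

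### 7.6 Proof for Lemma 5

**Low-rank approximation.** In the orthonormal coordinates $\sqrt{m_j}z_j$, the map $M$ has the form
$$\begin{pmatrix}0&-F^\top\\F&0\end{pmatrix},\qquad F\in\mathbb R^{d\times n}.$$
By (3), row $j$ of this matrix has Euclidean norm at most $\sqrt{m_j}\,T^2$. Hence $\|F\|_{\rm Fro}\le T^2$.

Let $k=\Theta(T^2L)$ be a multiple of four, with a sufficiently large implied constant. If $k\ge\min(n,d)$, reset $k:=\min(n,d)$ and take $\tilde F:=F$, factored trivially with inner dimension $k$. Otherwise, declare all rows of $F$ active, and repeat the following round while at least $k$ rows are active.

Form as many disjoint groups of $k$ active rows as possible. For each group $Y\in\mathbb R^{k\times n}$, find an orthogonal $O$ such that $OYY^\top O^\top$ is tridiagonal, and replace $Y$ by $OY$. The $k/2$ odd-numbered rows of $OY$ are mutually orthogonal. Deactivate the $k/4$ shortest of them.

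Each row so deactivated has squared norm at most $4\|Y\|_{\rm Fro}^2/k$. By orthogonality, the same bound holds for the squared spectral norm of the deactivated block. The groups cover at least half of the active rows, so each round deactivates at least one eighth of them, and there are $O(L)$ rounds. At the end, the product $\Omega$ of all the orthogonal transformations satisfies, up to row order,
$$\Omega F=\begin{pmatrix}Z\\Z'\end{pmatrix},\qquad\|Z'\|_2^2\le O(L)\,\frac{\|F\|_{\rm Fro}^2}k\le\eta^2T^2,$$
where $Z$ consists of the fewer than $k$ active rows. Here we used that the squared spectral norm of a stack of blocks is at most the sum of their squared spectral norms. Set
$$\tilde F:=\Big(\Omega^\top\binom I0\Big)Z,$$
so that $\|F-\tilde F\|_2\le\eta T$.

At most $4d/k$ groups are processed in total. Each costs $O(nk^{3/2})$, by cutting the products into $k\times k$ blocks. The left factor of $\tilde F$ is obtained by applying the matrices $O^\top$ in reverse order, at cost $O(k^{5/2})$ each. The total cost is $O(nd\sqrt k)$.

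In both cases, replacing $F$ by $\tilde F$ gives a skew-adjoint $\tilde M=U_1U_2^\top$ with $\|M-\tilde M\|\le\eta T$. The factors are $N\times2k$ matrices, where $k\le\min(n,d)$ and $k=O(T^2L)$. In particular, $Nk\le2nd$.

**Representation of $G$.** We store $K:=I-U_2^\top\Gamma U_1$ and $K^{-1}$. The inverse exists for every positive diagonal $\Gamma$, because $\det K=\det(I-\tilde M\Gamma)\neq0$. Then
$$G=I+U_1K^{-1}U_2^\top\Gamma$$
can be applied in $O(Nk)=O(nd)$ operations.

Suppose that $u\ge1$ entries of $\Gamma$ change. If $u\le k$, we update $K$ directly and $K^{-1}$ by the Woodbury identity. Using $u\times u$ blocks, this costs $O((k/u)^2u^{5/2})=O(k^2\sqrt u)$. If $u>k$, we update $K$ and invert it again, at cost $O(uk^{3/2})$. Since $k,u\le N$, the cost in both cases is
$$O\big(k^{3/2}\sqrt{uN}\big).\tag{16}$$
The initialization is the case $u=N$.

**Refresh rule.** Let $p:=1+\lceil\log_2t_{\max}\rceil=O(L)$. To refresh $j$ at time $t$ means to set $\Gamma_{jj}:=W_j(s_j^{(t)})^{-2}$. All coordinates are refreshed at time zero. At time $t\ge1$, we refresh $j$ if, for some power of two $2^a$ dividing $t$, the values of $W_j$ at times $t$ and $t-2^a$ differ by a factor greater than $1+\eta/(2p)$. Checking this rule costs $O(Np)$ per step.

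Let $t'\le t$ be the last time at which $j$ was refreshed. The interval $[t',t]$ is a union of at most $2p$ dyadic intervals, none of which triggered a refresh of $j$. So $\log W_j$ has changed by at most $\eta$, and (7) holds at all times.

For a dyadic interval $\mathcal T$, let $\operatorname{len}(\mathcal T)$ be the sum of $\|\log W(s^{(t)})-\log W(s^{(t-1)})\|$ over its steps. Let $u_{\mathcal T}$ be the number of refreshes it triggers. Since $m_j\ge1/(4N)$,
$$\sqrt{u_{\mathcal T}}=O\big(p\sqrt N\operatorname{len}(\mathcal T)\big).$$
By (8) and Cauchy–Schwarz, the whole sequence has length at most $\sqrt{3t_{\max}/T}=O(\sqrt L)$. Each step belongs to at most $p$ dyadic intervals. The square root is subadditive, so the costs (16) sum to
$$O\big(Nk^{3/2}p^2\sqrt L\big)=O\big(nd\sqrt k\,L^{5/2}\big)=O(ndTL^3).$$
This also dominates the other costs. ∎

### 7.7 Proof for Lemma 6

Put $y:=q(s+\delta)-q(s)$, $\ \Delta:=\langle\delta,y\rangle\ge0$, and
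$$\Xi:=\langle\delta,\,g(s)-g^\star\rangle+\langle s-s^\star,\,y\rangle.$$
By (2), $\rho=M(g(s)-g^\star)-(s-s^\star)$. Equation (5) therefore reads
$$\delta+\tau(s-s^\star)=M\big(y+\tau(g(s)-g^\star)\big).$$
Take the inner product with $y+\tau(g(s)-g^\star)$. The right side vanishes by skew-adjointness, so
$$\Delta+\tau\,\Xi+\tau^2V(s)=0.\tag{17}$$
On the other hand, the definition of $E$ gives
$$\begin{aligned}E(s+\delta)-E(s)&=\Xi+\sum_jm_j\int_{s_j}^{s_j+\delta_j}\Big(g_j(u)-g_j(s_j)+(u-s_j)q_j'(u)\Big)du\\&\le\Xi+\langle\delta,\,g(s+\delta)-g(s)\rangle+\Delta\\&\le\Xi+(T+1)\Delta .\end{aligned}$$
The first inequality uses the monotonicity of $g_j$ and $q_j$, and the second uses $g_j'\le Tq_j'$. Substituting $\Xi$ from (17),
$$E(s+\delta)-E(s)\le-\tau V(s)-\Big(\frac1\tau-T-1\Big)\Delta\le-\tau E(s)-2T\Delta,$$
because $V\ge E$, $\ 1/\tau\ge4T$ and $T\ge1$. ∎

### 7.8 Proof for Lemma 7

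**First stage.** Here $2R/\sqrt{\lambda\mu}\le1/2$. For a feature, $|g_j(b_j)|\le|b_j|\le3/2$, and for an example, $|g_j|<1$. Hence $\|Mg(b)\|\le3/4$. By (2) and skew-adjointness,
$$V(b)=-\langle Mg^\star,\,g(b)-g^\star\rangle=-\langle Mg(b),\,g(b)-g^\star\rangle\le\tfrac34\sqrt{V(b)} .$$
Thus $V(b)\le1$.

**Later stages.** Let $s^{\rm old}$ be the exact solution at the previous level, and let $s^\circ$ be its image under the rescaling in line 6. The new starting point satisfies
$$\|s-s^\circ\|_\infty\le\theta^2/100\le0.02.$$
Obtain $z^\circ$ from $\mathbf 1+g(s^{\rm old})$ by multiplying the feature coordinates by $\theta$. At the new level, $z^\circ$ encodes the same pair $(w,\alpha)$ as before. So (1) gives $s^\circ=b^\circ+Mz^\circ$, with the new $b^\circ$ and $M$. For the new solution $s^\star$, skew-adjointness then yields
$$\langle s^\circ-s^\star,\ z^\circ-\mathbf 1-g^\star\rangle=0.\tag{18}$$

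Write $\omega_j(u):=1+\operatorname{dist}(u,C_j)$. We claim that at $u=s_j^\circ$,
$$|1+g_j(u)-z_j^\circ|\le\frac{\theta^2-1}{\omega_j(u)}=\frac{0.44}{\omega_j(u)}.\tag{19}$$
Again there are four cases.

- For an example, $z_j^\circ=1+u/(\theta^2+|u|)$, so the left side equals $\frac{(\theta^2-1)|u|}{(1+|u|)(\theta^2+|u|)}$.
- For a free feature, or a constrained one with $u\ge\theta-1$, the left side is zero.
- For a constrained feature with $0\le u<\theta-1$, both $1+u$ and $z_j^\circ=\theta^2/(2\theta-1-u)$ lie in $[1,\theta]$.
- For a constrained feature with $u<0$, we have $1+g_j(u)=1/\omega_j(u)$, while $z_j^\circ=\theta^2/(\omega_j(u)+2\theta-2)$ lies in $[1/\omega_j(u),\ \theta^2/\omega_j(u)]$.

Put $e:=\mathbf 1+g(s)-z^\circ$. Between $s_j$ and $s_j^\circ$, we have $\omega_j\ge0.98\,\omega_j(s_j)$. So (19) implies
$$|e_j|\le\Big(\frac{0.02}{0.98^2}+\frac{0.44}{0.98}\Big)\frac1{\omega_j(s_j)}\le\frac1{2\omega_j(s_j)}.$$
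Let $V_j:=(s_j-s_j^\star)(g_j(s_j)-g_j^\star)$. By (10), $|s_j^\circ-s_j^\star|\le\omega_j(s_j)(1.02+V_j)$. Using (18),
$$V(s)=\langle s-s^\circ,\,g(s)-g^\star\rangle+\langle s^\circ-s^\star,\,e\rangle\le0.02\sqrt{V(s)}+\frac{1.02+V(s)}2 .$$
This forces $V(s)\le2$. ∎

### 7.9 Proof for Theorem 1

**Size of the iterates.** Lemma 1 and (3) give $\|s^\star\|_\infty\le(1+T^2)\|b\|_\infty\le e^{O(L)}$. If $E(s)\le3$, then $V(s)\le3T$ by (9). Inequality (10), with $0\in C_j$ and $m_j\ge1/(4N)$, then gives
$$|s_j-s_j^\star|\le(1+|s_j^\star|)(1+12NT).$$
Thus $E(s)\le3$ implies $\|s\|_\infty\le e^{O(L)}$, as assumed in Subsections 5.1 and 5.2.

**One step.** Let $E(s)\le3$. Let $\delta=\delta(\tau)$ be the exact step for the selected $\tau$, and put $\Delta:=\langle\delta,q(s+\delta)-q(s)\rangle$. By Lemma 4, either $\tau=1/(4T)\ge c/T$, or $T\Delta\ge\eta^4/(5T)\ge cE(s)/T$. In both cases, Lemma 6 and (12) give
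$$E(s+\delta)+T\,\|\log W(s+\delta)-\log W(s)\|^2\le\Big(1-\frac cT\Big)E(s).$$
Within unit distance of $\delta$, the left side is an $e^{O(L)}$-Lipschitz function of the step. Put $\xi:=10^{-4}T^{-9}/(2t_{\max})\ge e^{-O(L)}$. If the constant $C$ of Subsection 5.2 is large enough, the computed iterates therefore satisfy
$$E(s^{(t)})+T\,\|\log W(s^{(t)})-\log W(s^{(t-1)})\|^2\le\Big(1-\frac cT\Big)E(s^{(t-1)})+\xi\tag{20}$$
whenever $E(s^{(t-1)})\le3$.

**One stage.** Suppose that a stage starts with $V(s^{(0)})\le2$, so that $E(s^{(0)})\le2$. Induction with (20) shows that $E(s^{(t)})\le2+t\xi\le3$ throughout the stage. Summing (20) gives the hypothesis (8) of Lemma 5. Iterating (20) gives
$$E(s^{(t_{\max})})\le2e^{-ct_{\max}/T}+t_{\max}\xi\le10^{-4}T^{-9}.$$
By (2), (3) and (9), the point produced in line 4 satisfies
$$\|s-s^\star\|_\infty\le T^2\,\|g(s^{(t_{\max})})-g^\star\|\le T^2\sqrt{T\,E(s^{(t_{\max})})}\le\frac1{100T^2}.$$

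**All stages.** By Lemma 7 and induction, this bound holds at the end of every stage. In the last stage $\mu=\epsilon/4$, so Lemma 2 gives $P(w)-D(\alpha)\le\epsilon$.

There are $O(L)$ stages. Each has $O(TL)$ steps, and each step has $O(L^2)$ iterations. This gives $O(TL^4)$ iterations of cost $O(nd)$. By Lemma 5, the preconditioner costs $O(ndTL^3)$ per stage. Since $T\le1+2\kappa^{1/4}$, part (a) follows.

For part (b), the stated choice satisfies (7), so the convergence proof is unchanged. Each of the $O(TL^2)$ steps inverts one $N\times N$ matrix. Matrix inversion (by Csanky's algorithm), sorting and matrix-vector multiplication all have arithmetic depth $O(\log^2N)$ with polynomial work. The total depth is therefore $\tilde O(T)$. ∎
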